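\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\XX}{\mathfrak{X}}
\newcommand{\RR}{\mathcal{R}(\mathfrak{X})}
\newcommand{\MM}{\mathcal{M}(\mathfrak{X})}
\newcommand{\Sx}{\mathfrak{S}_x}
\newcommand{\step}[1]{\medskip\noindent\textbf{\textit{#1}}}

\title{Mill's method of residues in social ranking:\\ A characterization of difference rules and responsibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mill's fourth canon, the method of residues, subtracts from a phenomenon the part whose causes are known and attributes the rest to the remaining circumstances. It is the one canon that Suzuki, Aleandri and Moretti left out when they turned Mill's canons into axioms for selecting individuals from a ranking of coalitions. We formulate it for performances that are sums of two parts, with three or more individuals. On the domain of all rankings, it is incompatible with the first canon. On monotonic rankings, we determine every rule that satisfies it together with neutrality, elimination of null individuals, and a converse axiom of composition. Each such rule inspects the experiments of the method of difference in a fixed order and uses no other information. If elimination is replaced by a strong version of the second canon, exactly one rule remains, and it satisfies all five canons. This rule is not plurality: it selects the individuals with the highest degree of responsibility in the sense of Chockler and Halpern.
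\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks whether all five of Mill's canons of induction \cite{Mill} can be obeyed at once in the theory of social ranking, and which rules obey them. That theory evaluates individuals from a ranking of the coalitions they form \cite{MO}. A rule that returns the set of the most important individuals is a \emph{coalitional social choice function} (CSCF) \cite{KMRV}.

Suzuki, Aleandri and Moretti \cite{SAM} read a CSCF as a method of causal inference, in which coalitions are instances, individuals are circumstances, and good performance is the phenomenon to be explained. They wrote four of the canons as axioms and showed that \emph{plurality} satisfies all four when success means belonging to the top equivalence class. They set aside the fourth canon, the method of residues, because it concerns several phenomena at once, and suggested treating it in a model with several indicators.

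We observe that the model need not be enlarged. If a performance is the sum of two parts, then the whole and each part define a ranking of the same coalitions, and the fourth canon relates the selections made at these three rankings: a cause of the whole that is not a cause of one part is a cause of the other. Plurality violates this requirement. In fact, so does every CSCF that is defined on all rankings and satisfies the first canon (Proposition~\ref{prop:full}). We therefore turn to \emph{monotonic} rankings, in which adding a member never lowers a coalition. The pollution examples of \cite{SAM} are of this kind, and the domain is studied in its own right in \cite{FM}.

Our main result (Theorem~\ref{thm:main}) describes all CSCFs on monotonic rankings that satisfy the fourth canon, neutrality, and two further principles drawn from Mill. The first, \emph{composition}, says that a cause of both parts is a cause of the whole. The second, \emph{elimination}, says that an individual who never makes a difference is not a cause, unless all coalitions are tied. The answer is a family that we call \emph{difference rules}. Such a rule never compares two coalitions unless they differ by exactly one member. This gives a precise form to Mill's remark that the method of residues ``is in truth a peculiar modification of the Method of Difference'' \cite[III.viii.5]{Mill}. Every difference rule satisfies the fifth canon, and the first three canons are equivalent for it (Proposition~\ref{prop:canons}).

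Replacing elimination by a strong version of the second canon leaves a single CSCF, which satisfies all five canons (Theorem~\ref{thm:resp}). It selects the individuals of highest \emph{degree of responsibility} in the structural account of causation of Chockler and Halpern \cite{CH}. A second reading of the fourth canon, which refers only to top classes, leads to the same rule without composition. Under that reading, it is the smallest neutral CSCF on monotonic rankings that satisfies the canon and elimination (Theorem~\ref{thm:top}).

We close with some comments on related work. Mill's canons were studied in a dichotomous model in \cite{SH}. The nearest axioms in social ranking are the consistency axioms of \cite{Cons}, which combine rankings of disjoint families of coalitions, and those of \cite{Agg}, which concern profiles of rankings. Ours relate three single rankings of the same coalitions. The degree of responsibility has been characterized as a numerical index in \cite{BVZ}, using an axiom that explicitly rewards small causes, and the related order of criticality is studied in \cite{ADFM}. Our axioms are ordinal and do not mention the size of a coalition. Theorem~\ref{thm:main} can be seen as an ordinal counterpart of the classical fact that linearity and a dummy axiom force a value to depend on marginal contributions \cite{DNW,Weber}. Its proof borrows three known ideas: convex separation from Young \cite{Young}, the lexicographic structure of convex sets with convex complement \cite{MLS}, and the use of ordinal invariance to locate a boundary, as in diagrammatic proofs of Arrow's theorem \cite{BDW}.

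Section~\ref{sec:model} sets up the model and the axioms. Section~\ref{sec:results} contains the impossibility on the full domain and the characterizations on monotonic rankings. Section~\ref{sec:conclusion} gives concluding remarks.

\section{Model}\label{sec:model}

\subsection{Basics}

Let $X$ be a set of $n\ge3$ individuals, where $n$ is finite, and write $[k]=\{1,\dots,k\}$. A \emph{coalition} is a nonempty subset of $X$. We write $\XX$ for the set of coalitions and $\XX[x]$ for the set of those containing $x$. A \emph{ranking} is a weak order $\succsim$ on $\XX$, with equivalence classes $\Sigma_1\succ\dots\succ\Sigma_l$. It is \emph{trivial} if $l=1$. Coalitions outside the top class $\Sigma_1$ are said to \emph{fail}.

A ranking is \emph{monotonic} if $S\subseteq T$ implies $T\succsim S$; in that case $X\in\Sigma_1$. We write $\RR$ for the set of all rankings and $\MM$ for the set of monotonic ones. A function $v\colon\XX\to\mathbb R$ \emph{represents} the ranking given by $S\succsim T\iff v(S)\ge v(T)$.

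\begin{definition}
A \emph{CSCF} on a domain $\mathcal D\in\{\RR,\MM\}$ is a map $F\colon\mathcal D\to\XX$. If $v$ represents $\succsim$, we also write $F(v)$ for $F(\succsim)$.
\end{definition}

\begin{definition}
\emph{Plurality} $F^P$ selects the individuals who belong to the greatest number of coalitions in $\Sigma_1$. \emph{Responsibility} $F^R$ is the CSCF on $\MM$ that selects $X$ at the trivial ranking and otherwise selects
\[
F^R(\succsim):=\{x\in X\mid x\notin S\text{ for some failing coalition $S$ of maximum size}\}.
\]
\end{definition}

The name has the following origin. Suppose that everyone is present and the outcome is a success, and count the empty set as failing. In \cite{CH}, the degree of responsibility of $x$ for this success is $1/(m+1)$, where $m$ is the least number of other individuals who must withdraw before the withdrawal of $x$ turns success into failure. It is $0$ if this never happens. The individuals with the highest degree are exactly those in $F^R(\succsim)$.

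Mill's method of difference compares two instances that differ in one circumstance. Accordingly, an \emph{experiment} is a pair $(S,S\cup\{y\})$ with $S\in\XX$ and $y\notin S$. Its \emph{size} is $|S|$, and it is \emph{positive} if $S\cup\{y\}\succ S$. A monotonic ranking has no positive experiment if and only if it is trivial.

From the viewpoint of an individual $x$, the experiments fall into $3n-4$ groups, which we call \emph{tests}:
\begin{itemize}
\item $D_k$, for $k\in[n-1]$: those of size $k$ in which $x$ is the difference, that is, $y=x$;
\item $P_k$, for $k\in[n-1]$: those of size $k$ in which $x$ is present in both coalitions;
\item $A_k$, for $k\in[n-2]$: those of size $k$ in which $x$ is absent from both coalitions.
\end{itemize}
A test \emph{fires} for $x$ if at least one of its experiments is positive. The tests $D_k$ are called \emph{direct}.

\begin{definition}
A \emph{protocol} is a linear order $\pi$ on the tests in which each $D_k$ precedes the other tests of size $k$. The \emph{difference rule} $F^\pi$ on $\MM$ selects $X$ at the trivial ranking. At any other ranking, it selects $x$ if and only if the first test that fires for $x$ is direct.
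\end{definition}

The set $F^\pi(\succsim)$ is never empty. Indeed, among the sizes at which some experiment is positive, let $k$ be the one whose direct test comes first in $\pi$. If $(S,S\cup\{x\})$ is positive and has size $k$, then $D_k$ is the first test that fires for $x$.

\begin{example}
If all direct tests come first, $F^\pi$ selects, at a nontrivial ranking, everyone who makes a difference to some coalition. This is in the spirit of the INUS and NESS conditions of Mackie \cite{Mackie} and Wright \cite{Wright}. If the tests are listed by increasing size, $F^\pi$ selects those who make a difference at the smallest size at which anybody does. Listing them by decreasing size gives $F^R$, as we show in Theorem~\ref{thm:resp}.
\end{example}

\subsection{Mill's fourth canon}

The method of residues reads as follows \cite[III.viii.5]{Mill}.

\begin{quote}
\textbf{\textit{Fourth canon}} Subduct from any phenomenon such part as is known by previous inductions to be the effect of certain antecedents, and the residue of the phenomenon is the effect of the remaining antecedents.
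\end{quote}

Subtraction presupposes what Mill calls the Composition of Causes, under which a joint effect is the sum of the separate effects \cite[III.vi]{Mill}. We say that $\succsim$ is \emph{composed of} $\succsim'$ and $\succsim''$ if there are functions $v'$ and $v''$ representing $\succsim'$ and $\succsim''$ such that $v'+v''$ represents $\succsim$. Here $\succsim'$ plays the role of the known part and $\succsim''$ that of the residue.

\begin{example}\label{ex:river}
We adapt the river example of \cite{SAM} to two pollutants and three firms $X=\{1,2,3\}$. The first pollutant is lethal if firm $1$ operates, or if $2$ and $3$ both do. The second is lethal if firm $2$ operates, or if $1$ and $3$ both do. Let $v'$ and $v''$ be the indicators of these two events, so that $v'+v''$ counts the lethal pollutants. Then $F^P(v')=\{1\}$ and $F^P(v'')=\{2\}$. The top class of $v'+v''$ consists of all coalitions of two or more firms, so $F^P(v'+v'')=\{1,2,3\}$. Plurality thus holds firm $3$ liable for the total damage, but for neither the known part nor the residue.
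\end{example}

\subsection{The canons as axioms for CSCFs}

Each axiom below is imposed on the rankings in the domain of $F$. We first recall the axioms of \cite{SAM} that we need. A ranking $\succsim'$ is an \emph{$S$-deterioration} of $\succsim$ if the two agree on the coalitions other than $S$ and, for all $T\in\XX$, $T\sim S$ implies $T\succsim'S$ and $T\succ S$ implies $T\succ'S$.

\begin{definition}[\cite{SAM}]
A CSCF $F$ satisfies
\begin{itemize}
\item \emph{Top-Agreement} (TAG, first canon) if $F(\succsim)=\bigcap\Sigma_1$ whenever this set is a singleton;
\item \emph{Strong Top-Agreement} (STAG) if $F(\succsim)=\bigcap\Sigma_1$ whenever this set is nonempty;
\item \emph{Top-Difference} (TDF, second canon) if $F(\succsim)=\{x\}$ whenever $\Sigma_1=\XX[x]$;
\item \emph{Top-joint method of agreement and difference} (TJAD, third canon) if $F(\succsim)=\{x\}$ whenever $\bigcap\Sigma_1=\{x\}$, no failing coalition contains $x$, and the failing coalitions have no common member;
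\item \emph{Concomitant Variation} (CV, fifth canon) if $x\in F(\succsim)$ whenever all experiments $(S,S\cup\{x\})$ are positive;
\item \emph{Downward Monotonicity} (DMON) if $x\in F(\succsim)$ implies $x\in F(\succsim')$ whenever $\succsim'$ is an $S$-deterioration of $\succsim$ and $x\notin S$.
\end{itemize}
\end{definition}

Since $n\ge3$, the hypothesis of TJAD is equivalent to $\Sigma_1=\XX[x]$. Hence STAG $\Rightarrow$ TAG $\Rightarrow$ TDF $\Leftrightarrow$ TJAD.

We now give two readings of the fourth canon. The first uses sums. The second follows the absolute-top-interpretation of \cite{SAM}: a coalition succeeds in the whole when it succeeds in both parts.

\begin{definition}
A CSCF $F$ satisfies
\begin{itemize}
\item \emph{Residues} (RES) if $F(\succsim)\setminus F(\succsim')\subseteq F(\succsim'')$ whenever $\succsim$ is composed of $\succsim'$ and $\succsim''$;
\item \emph{Top-Residues} (TRES) if the same inclusion holds whenever the top classes of the three rankings satisfy $\Sigma_1=\Sigma_1'\cap\Sigma_1''$.
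\end{itemize}
\end{definition}

On $\MM$, the top class of a composed ranking is the intersection of the top classes of its parts, because both contain $X$. So TRES implies RES on this domain.

Four supplementary axioms complete the list. An individual $x$ is \emph{null} if $S\cup\{x\}\sim S$ for all $S\in\XX$.

\begin{definition}
A CSCF $F$ satisfies
\begin{itemize}
\item \emph{Neutrality} (NT) if $F(v\circ\sigma^{-1})=\sigma(F(v))$ for every $v$ and every permutation $\sigma$ of $X$;
\item \emph{Composition} (COM) if $F(\succsim')\cap F(\succsim'')\subseteq F(\succsim)$ whenever $\succsim$ is composed of $\succsim'$ and $\succsim''$;
\item \emph{Elimination} (ELIM) if no null individual is selected at a nontrivial ranking;
\item \emph{Strong Top-Difference} (STDF) if $F(\succsim)=B$ whenever $B\in\XX$ and $\Sigma_1=\{S\in\XX\mid S\cap B\ne\emptyset\}$.
\end{itemize}
\end{definition}

RES and COM together say that the verdict on an individual for the whole agrees with the verdict for at least one of the parts. Equivalently, the residue accounts for every discrepancy between the whole and the known part. ELIM expresses Mill's principle that ``whatever can be eliminated, is not connected with the phenomenon by any law'' \cite[III.viii.3]{Mill}. STDF extends TDF from one cause to a set of alternative causes, just as STAG extends TAG. If success occurs exactly when some member of $B$ is present, then the causes are the members of $B$.

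\section{Results}\label{sec:results}

\subsection{On the inconsistency of the canons on the full domain}

We begin with notation and a lemma that apply to both domains. Let $F$ satisfy NT, RES and COM, and fix $x\in X$. Let $\Sx$ be the group of permutations of $X$ that fix $x$. Let $V$ be the set of functions that represent a ranking in the domain of $F$, and put
\[
V^+:=\{v\in V\mid x\in F(v)\},\qquad V^-:=V\setminus V^+.
\]
A \emph{convex cone} is a set closed under addition and under multiplication by positive numbers. The set $V^+$ is a convex cone by COM, and $V^-$ is one by RES. By NT, both are invariant under $\Sx$. If $v(S)$ depends only on $|S|$, then NT and $F(v)\neq\emptyset$ give $F(v)=X$, so $v\in V^+$. Note also that the only coalitions fixed by $\Sx$ are $\{x\}$, $X\setminus\{x\}$ and $X$.

\begin{lemma}\label{lem:wall}
Let $F$ satisfy NT, RES and COM. Consider a partition of $\XX$ into blocks that are permuted by $\Sx$, and let $W$ be the space of functions that are constant on each block. Let $O\subseteq V\cap W$ be an $\Sx$-invariant convex cone that is open in $W$ and meets both $V^+$ and $V^-$. Then there are two distinct blocks $\Delta,\Delta'$, each mapped to itself by $\Sx$, such that $\lambda(v):=v(\Delta)-v(\Delta')$ takes both signs on $O$ and
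\[
\lambda\ge0\ \text{ on }\overline O\cap V^+,\qquad \lambda\le0\ \text{ on }\overline O\cap V^-,
\]
where $\overline O$ is the closure of $O$.
\end{lemma}

\begin{proof}
The sets $O^\pm:=O\cap V^\pm$ are disjoint nonempty convex cones. By the separation theorem, there is a nonzero linear functional $\lambda$ on $W$ with $\lambda\ge0$ on $O^+$ and $\lambda\le0$ on $O^-$. Thus the points of $O$ with $\lambda>0$ lie in $V^+$, and those with $\lambda<0$ lie in $V^-$. Since $O$ is open, both signs occur. Hence the kernel $H$ of $\lambda$ meets $O$ in a nonempty relatively open subset of $H$.

Suppose that $H$ is none of the finitely many hyperplanes $\{v\in W\mid v(\Delta)=v(\Delta')\}$. Then some point of $H\cap O$ takes distinct values on distinct blocks. All nearby points of $W$ represent the same ranking, yet some are in $V^+$ and some are in $V^-$. This is impossible. After rescaling, we therefore have $\lambda(v)=v(\Delta)-v(\Delta')$ for two distinct blocks.

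Let $\sigma\in\Sx$ and $\lambda_\sigma(v):=v(\sigma\Delta)-v(\sigma\Delta')$. By invariance, $\lambda_\sigma\ge0$ on $O^+$ and $\lambda_\sigma\le0$ on $O^-$. Every point of $H\cap O$ is a limit of points of $O^+$ and of points of $O^-$, so $\lambda_\sigma$ vanishes on $H\cap O$ and hence on $H$. Thus $\lambda_\sigma$ is a positive multiple of $\lambda$, which forces $\sigma\Delta=\Delta$ and $\sigma\Delta'=\Delta'$.

Finally, let $w\in\overline O\cap V^+$ and $u\in O^+$. Then $u+tw\in O^+$ for all $t>0$, so $\lambda(w)\ge0$. The argument for $V^-$ is the same.
\end{proof}

\begin{proposition}\label{prop:full}
On the domain $\RR$, the following statements hold.
\begin{enumerate}
\item[i)] No CSCF satisfies both TAG and RES, and none satisfies both TAG and TRES.
\item[ii)] The only CSCF satisfying NT, RES and COM is the one that always selects $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
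Proof of i). Let $F$ satisfy TAG, and let $v$ have top class $\{X\}$. Take distinct $y,z\in X$. Let $w$ equal $1$ at $\{y\}$, $-1$ at $\{z\}$, and $0$ elsewhere. For large $c$, the functions $v/2+cw$ and $v/2-cw$ have top classes $\{\{y\}\}$ and $\{\{z\}\}$, and their sum is $v$. So TAG and RES give $F(v)\subseteq\{y,z\}$. TAG and TRES give the same inclusion, using the top classes $\{X,\{y\}\}$ and $\{X,\{z\}\}$. As $y$ and $z$ are arbitrary and $n\ge3$, we get $F(v)=\emptyset$, a contradiction.

Proof of ii). The constant rule clearly satisfies the axioms. Conversely, suppose that $V^-\ne\emptyset$ for some $x$. Apply Lemma~\ref{lem:wall} with singleton blocks and $O=\mathbb R^{\XX}$. It gives two distinct coalitions $S,T\in\{\{x\},X\setminus\{x\},X\}$ with $v(S)\ge v(T)$ for all $v\in V^+$. But $|S|\ne|T|$, and both $R\mapsto|R|$ and $R\mapsto-|R|$ belong to $V^+$, a contradiction.
\end{proof}

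The five canons thus cannot be obeyed together on all rankings, under either reading of the fourth. From now on, the domain is $\MM$.

\subsection{Characterization of difference rules}

\begin{theorem}\label{thm:main}
A CSCF on $\MM$ satisfies NT, ELIM, RES and COM if and only if it is a difference rule.
\end{theorem}

\begin{proof}
\emph{The `if' part.} Let $F=F^\pi$.

\step{On NT and ELIM.} NT holds because the same protocol is used for everyone. At a nontrivial ranking some test fires for $x$, and no direct test does if $x$ is null. This gives ELIM.

\step{On RES and COM.} For monotonic $v'$ and $v''$, an experiment is positive at $v'+v''$ if and only if it is positive at $v'$ or at $v''$. So the first test that fires for $x$ at the sum is also the first that fires at one of the parts. If no test fires at the sum, all three rankings are trivial. In either case, the verdict on $x$ for the whole agrees with the verdict for one of the parts.

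\medskip\noindent
\emph{The `only if' part.} Let $F$ satisfy the four axioms, and fix $x$. By NT, it suffices to find a protocol $\pi$ such that $F$ and $F^\pi$ always agree on $x$. All tests below refer to $x$. The group $\Sx$ acts transitively on the experiments of each test.

We use two families of functions with values in $\{0,1\}$:
\begin{align*}
z_k(S)=1&\iff|S|>k &&(1\le k\le n-1),\\
e_k(S)=1&\iff|S\setminus\{x\}|>k &&(0\le k\le n-2).
\end{align*}
The positive experiments at $z_k$ are exactly those of size $k$, and $z_k\in V^+$. The tests that fire at $e_k$ are $P_{k+1}$ and, if $k\ge1$, $A_k$. Since $x$ is null at $e_k$, ELIM gives
\begin{equation}\label{eq:null}
e_k\in V^-\qquad(0\le k\le n-2).
\end{equation}
This is the only use of ELIM in the proof.

We also need a relation between tests. Let $j\in[n-2]$, let $S$ have size $j$, and let $y\neq x$ with $x,y\notin S$. One can pass from $S$ to $S\cup\{x,y\}$ by an experiment of $D_j$ followed by one of $P_{j+1}$, or by an experiment of $A_j$ followed by one of $D_{j+1}$. Every experiment of these four tests occurs in such a square. Hence, at every monotonic ranking,
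\begin{equation}\label{eq:square}
D_j\text{ or }P_{j+1}\text{ fires}\iff A_j\text{ or }D_{j+1}\text{ fires}.
\end{equation}

We build the protocol one test at a time. Call a list $L$ of distinct tests \emph{good} if
\begin{itemize}
\item[(a)] each $P_k$ or $A_k$ in $L$ is preceded in $L$ by $D_k$;
\item[(b)] whenever some test of $L$ fires at $v\in V$, we have $v\in V^+$ if and only if the first such test is direct.
\end{itemize}
The empty list is good. A good list of all the tests is the required protocol, since constant functions belong to $V^+$. It remains to extend a good list $L$ that omits some test.

Let $G$ be the set of $v\in V$ at which no test of $L$ fires. This is an $\Sx$-invariant convex cone. Call an experiment \emph{live} if it is positive at some $v\in G$, and \emph{dead} otherwise. The experiments of one test are all live or all dead, so we apply these words to tests as well. The tests of $L$ are dead. By (a),
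\begin{equation}\label{eq:z}
D_k\notin L\ \Longrightarrow\ z_k\in G,\text{ and so all experiments of size $k$ are live.}
\end{equation}
If no test is live, then $L$ contains all direct tests by \eqref{eq:z}, and any missing test can be appended. Assume from now on that some test is live. Let $O$ be the set of $v\in G$ at which all live experiments are positive. It is nonempty, because $G$ is closed under addition.

\step{Step 1: $O\subseteq V^+$ or $O\subseteq V^-$.}
Take as blocks the connected components of the graph on $\XX$ whose edges are the dead experiments, and let $W$ be the space of functions that are constant on each block. Then $G\subseteq W$, and $O$ consists of all $v\in W$ at which every live experiment is positive. Thus $O$ is an $\Sx$-invariant convex cone that is open in $W$. Moreover $G\subseteq\overline O$, since $v+\varepsilon u\in O$ for $v\in G$, $u\in O$ and $\varepsilon>0$.

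Suppose that $O$ meets both $V^+$ and $V^-$, and let $\Delta,\Delta'$ and $\lambda$ be given by Lemma~\ref{lem:wall}. As $\lambda$ takes both signs on monotonic functions, no member of $\Delta$ is comparable by inclusion with a member of $\Delta'$.

We claim that both blocks are singletons. Otherwise one of them, say $\Delta$, contains both coalitions of a dead experiment $(S,S\cup\{y\})$, of size $k$ say. By \eqref{eq:z}, $D_k\in L$, so all experiments of $D_k$ are dead. Put $R=S$ if $x\notin S$, and $R=(S\cup\{y\})\setminus\{x\}$ if $x\in S$. In both cases $|R|=k$, and $\Delta$ contains both $R$ and $R\cup\{x\}$. By invariance, $\Delta$ contains $R$ and $R\cup\{x\}$ for every $k$-element set $R\subseteq X\setminus\{x\}$. But every coalition $T$ is comparable with one of these. It lies inside some $R\cup\{x\}$ if $|T\setminus\{x\}|\le k$, and it contains some $R$ otherwise. Taking $T\in\Delta'$ gives a contradiction, which proves the claim.

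The two blocks thus consist of two incomparable coalitions fixed by $\Sx$, which must be $\{x\}$ and $X\setminus\{x\}$. Since $\{x\}$ is alone in its block, $P_1$ is live. So $P_1\notin L$, and $e_0\in G$. If $D_1$ were in $L$, then for $y\ne x$ every $v\in G$ would satisfy
\[
v(\{x\})\le v(\{x,y\})=v(\{y\})\le v(X\setminus\{x\}),
\]
and $\lambda$ could not take both signs. So $D_1\notin L$, and $z_1\in G$. Lemma~\ref{lem:wall} now gives $\lambda(z_1)\ge0\ge\lambda(e_0)$. However, $z_1$ and $e_0$ both equal $0$ at $\{x\}$ and $1$ at $X\setminus\{x\}$, so $\lambda(z_1)=\lambda(e_0)\ne0$. This contradiction completes Step 1.

\step{Step 2: a decisive test.}
Let $V^*\in\{V^+,V^-\}$ be the set that contains $O$. We claim that there is a live test $\tau$ such that every $v\in G$ at which $\tau$ fires belongs to $V^*$. If not, choose for each live test a function in $G\setminus V^*$ at which it fires. Add up all these functions and all their images under $\Sx$. The sum lies outside $V^*$, because $V\setminus V^*$ is an invariant convex cone. But every live experiment is positive at the sum, so it lies in $O$, a contradiction.

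\step{Step 3: extending the list.}
Let $k$ be the size of $\tau$. Being live, $\tau$ is not in $L$. There are two cases.

Case 1) $V^*=V^-$. The test $\tau$ fires at $z_k\in V^+$, so $z_k\notin G$. By \eqref{eq:z}, $D_k\in L$. Hence $\tau$ is $P_k$ or $A_k$, and appending $\tau$ to $L$ gives a good list.

Case 2) $V^*=V^+$. We show that $D_k$ and $\tau$ fire at the same members of $G$. This is clear if $\tau=D_k$.

If $\tau=A_k$, then $\tau$ fires at $e_k\in V^-$, so $e_k\notin G$. Hence $P_{k+1}\in L$, and $D_{k+1}\in L$ by (a). The assertion follows from \eqref{eq:square} with $j=k$.

If $\tau=P_k$, then $\tau$ fires at $e_{k-1}\in V^-$, so $e_{k-1}\notin G$. Hence $k\ge2$ and $A_{k-1}\in L$, and $D_{k-1}\in L$ by (a). The assertion follows from \eqref{eq:square} with $j=k-1$.

Thus $D_k$ is live, and every $v\in G$ at which it fires belongs to $V^+$. Appending $D_k$ to $L$ gives a good list.
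\end{proof}

The `if' part uses only the fact that an experiment is positive for the whole exactly when it is positive for a part. Theorem~\ref{thm:main} therefore remains true if composed rankings are allowed to arise from any aggregate $\Phi(v',v'')$, with $\Phi$ strictly increasing in both arguments, in addition to the sum.

Next, we determine which of the other canons a difference rule satisfies.

\begin{proposition}\label{prop:canons}
Let $\pi$ be a protocol.
\begin{enumerate}
\item[i)] $F^\pi$ satisfies CV and DMON.
\item[ii)] For $F^\pi$, the axioms STAG, TAG, TDF and TJAD are equivalent. They hold if and only if $\pi$ begins with $D_{n-1},P_{n-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Proof of i). Under the hypothesis of CV, all direct tests fire for $x$, and the first test of any protocol is direct. So CV holds.

For DMON, let $x\in F^\pi(\succsim)$, let $x\notin S$, and let $\succsim'$ be a monotonic $S$-deterioration of $\succsim$. A direct test that fires for $x$ at $\succsim$ still fires at $\succsim'$, since $S$ is never the larger coalition of its experiments. An experiment that becomes positive has the form $(S,S\cup\{y\})$ with $S\sim S\cup\{y\}$. In that case $S\cup\{x\}\succsim S\cup\{y\}$, so $S\cup\{x\}\succsim'S\cup\{y\}\succ'S$, and $D_{|S|}$ fires at $\succsim'$. Hence every test that is not direct and fires at $\succsim'$, whether or not it fired at $\succsim$, is preceded by a direct test that fires at $\succsim'$. So $x\in F^\pi(\succsim')$.

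Proof of ii). Suppose that TDF holds, and take $y\ne x$. Let $v(S)=n$ if $y\in S$, and $v(S)=|S|$ otherwise. Then $x\notin F^\pi(v)$, and every test except $D_{n-1}$ fires for $x$. The first test that fires is not direct, and the direct test of the same size does not fire. It must therefore be $P_{n-1}$, so $\pi$ begins with $D_{n-1},P_{n-1}$.

Conversely, let $\pi$ begin in this way. By monotonicity, $\bigcap\Sigma_1$ is the set of those $y$ for whom $X\setminus\{y\}$ fails. If this set is nonempty, then $D_{n-1}$ fires exactly for its members, and $P_{n-1}$ fires for everyone else. So STAG holds, and with it the other three axioms.
\end{proof}

Consequently, the CSCFs on $\MM$ that satisfy NT, ELIM, COM and all five canons (TAG, TDF, TJAD, RES and CV) are exactly the difference rules whose protocol begins with $D_{n-1},P_{n-1}$.

\subsection{Characterization of responsibility in the absolute-top-interpretation}

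In \cite{SAM}, plurality is characterized with a strong version of the first canon. Here a strong version of the second canon singles out responsibility.

\begin{theorem}\label{thm:resp}
A CSCF on $\MM$ satisfies NT, STDF, RES and COM if and only if it is responsibility $F^R$. Moreover, $F^R$ is a difference rule and satisfies STAG, TAG, TDF, TJAD, CV, DMON and TRES.
\end{theorem}

\begin{proof}
We first show that $F^\pi=F^R$ for every protocol $\pi$ such that
\begin{equation}\label{eq:order}
\text{for each $s\in[n-1]$, $P_s$ precedes all tests of size less than $s$.}
\end{equation}
Take a nontrivial ranking, and let $s$ be the maximum size of a failing coalition. No experiment of size greater than $s$ is positive. An experiment of size $s$ is positive exactly when its smaller coalition fails. If $x\in F^R(\succsim)$, then $D_s$ fires for $x$, and it precedes all other tests of size at most $s$. If $x\notin F^R(\succsim)$, then $P_s$ is the only test of size $s$ that fires for $x$, and by \eqref{eq:order} it is the first test that fires. Hence $F^\pi=F^R$.

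\medskip\noindent
\emph{The `if' part.} A protocol that lists the tests by decreasing size satisfies \eqref{eq:order} and begins with $D_{n-1},P_{n-1}$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:canons}, only STDF and TRES remain to be checked.

\step{On STDF.} If $B=X$, the ranking is trivial. Otherwise $X\setminus B$ is the unique failing coalition of maximum size, so $F^R$ selects $B$.

\step{On TRES.} If $\Sigma_1=\Sigma_1'\cap\Sigma_1''$, a coalition fails in the whole exactly when it fails in some part. A failing coalition of maximum size for the whole is then a failing coalition of maximum size for that part. If no coalition fails, all three selections equal $X$.

\medskip\noindent
\emph{The `only if' part.} Let $F$ satisfy the four axioms, and fix $x$. We prove that (i) $F$ is a difference rule and (ii) its protocol satisfies \eqref{eq:order}.

Proof of (i). It suffices to establish \eqref{eq:null}, because the proof of Theorem~\ref{thm:main} uses ELIM nowhere else. Fix $k$ with $0\le k\le n-2$, and let $\mathcal T$ be the family of coalitions of size $k+1$ that contain $x$. Let $N(S)$ be the number of members of $\mathcal T$ that include $S$. Then $N(S)\ge1$ if and only if $|S\setminus\{x\}|\le k$. With $M=2^n$, define for each $T\in\mathcal T$
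\[
u_T(S):=\begin{cases}-M^{-|S|}/N(S)&\text{if }S\subseteq T,\\0&\text{otherwise.}\end{cases}
\]
This function is monotonic, since $1\le N(S)\le M$ for $S\subseteq T$. Its top class consists of the coalitions that meet $X\setminus T$, so $u_T\in V^-$ by STDF. Hence $u:=\sum_{T\in\mathcal T}u_T\in V^-$.

Now $u(S)=-M^{-|S|}$ if $|S\setminus\{x\}|\le k$, and $u(S)=0$ otherwise. In these two cases, the function $e_k+z_1+\dots+z_k$ takes the values $|S|-1\le k$ and $k+1$, respectively. It thus represents the same ranking as $u$, and belongs to $V^-$. Since each $z_j$ lies in the convex cone $V^+$, it follows that $e_k\in V^-$.

Proof of (ii). Let $F=F^\pi$ and $s\in[n-1]$. Choose a coalition $T$ of size $s$ containing $x$. Put $v(S)=|S|$ if $S\subseteq T$, and $v(S)=n$ otherwise. By STDF, $x\notin F(v)$. The tests that fire for $x$ are $P_s$ and all tests of size less than $s$. The first of them is not direct. Nor can it be $P_k$ or $A_k$ with $k<s$, since $D_k$ fires and comes earlier. So it is $P_s$, which proves \eqref{eq:order}.
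\end{proof}

Four further CSCFs show that no axiom can be dropped from either theorem. Let $F^X$ always select $X$. Fix a list of the coalitions in order of nonincreasing size, and let $F^{\rm list}$ select the complement of the first failing coalition, or $X$ if none fails.

For the other two, put $\delta_y(v):=v(X)-v(X\setminus\{y\})\ge0$. Let $F^{\max}(v)$ be the set of individuals $y$ who maximize $\delta_y(v)$ if some $\delta_y(v)$ is positive, and $F^R(v)$ otherwise. Let $F^{\rm drop}(v):=X\setminus\{y\}$ if $0<\delta_y(v)<\delta_z(v)$ for all $z\ne y$, and $F^{\rm drop}(v):=F^R(v)$ if there is no such $y$. Both rules depend only on the ranking that $v$ represents.

\begin{proposition}\label{prop:indep}
The axioms of Theorem~\ref{thm:main} are logically independent, and so are those of Theorem~\ref{thm:resp}. Specifically, among NT, ELIM, STDF, RES and COM, the rule $F^X$ violates only ELIM and STDF, $F^{\rm list}$ violates only NT, $F^{\max}$ violates only RES, and $F^{\rm drop}$ violates only COM.
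\end{proposition}

\begin{proof}
The assertion on $F^X$ is clear. The other three rules always select a subset of $F^R$, so they satisfy ELIM. They agree with $F^R$ on the rankings covered by STDF. Clearly $F^{\max}$ and $F^{\rm drop}$ are neutral. Below, $X=[n]$, and a vector $(w_1,\dots,w_n)$ stands for the function $v(S)=\sum_{y\in S}w_y$, for which $\delta_y(v)=w_y$.

\step{On NT.} The first failing coalition of a composed ranking is the first failing coalition of one of its parts. So $F^{\rm list}$ satisfies RES and COM. It selects a single individual at $(1,\dots,1)$, which violates NT.

\step{On RES.} An individual selected by $F^{\max}$ for both parts maximizes $\delta$ for both, and hence for the sum. If $\delta$ vanishes for the sum, it vanishes for both parts, and COM for $F^R$ applies. So $F^{\max}$ satisfies COM. It selects individual $3$ at $(3,3,4,0,\dots,0)$, but at neither $(3,0,2,0,\dots,0)$ nor $(0,3,2,0,\dots,0)$. This violates RES.

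\step{On COM.} Let $x$ be selected by $F^{\rm drop}$ for neither part. If $x$ is outside $F^R$ for both parts, then RES for $F^R$ applies. Otherwise $x$ is the unique minimizer of $\delta$, with a positive value, for one part. It is also a minimizer for the other part, since $x\notin F^R(v)$ implies $\delta_x(v)=0$. So $x$ is not selected for the sum, and RES holds. However, individual $1$ is selected at $(2,1,4,4,\dots,4)$ and at $(2,4,1,4,\dots,4)$, but not at their sum. This violates COM.
\end{proof}

Finally, we consider the second reading of the fourth canon. Under this reading, neither COM nor any other canon is needed to identify responsibility as the most selective rule.

\begin{theorem}\label{thm:top}
Let $F$ be a CSCF on $\MM$ that satisfies NT, TRES, and at least one of ELIM and DMON. Then $F^R(\succsim)\subseteq F(\succsim)$ for all $\succsim\in\MM$. Since $F^R$ satisfies all four of these axioms, it is the unique smallest such CSCF.
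\end{theorem}

\begin{proof}
Taking $\succsim'=\succsim''$ in TRES shows that $F$ depends only on the top class. We may thus write $F(\Sigma)$ for any nonempty family $\Sigma\subseteq\XX$ that is closed under taking supersets. Fix $x$. By TRES and NT, the families $\Sigma$ with $x\notin F(\Sigma)$ are closed under intersection and under $\Sx$. By NT, $x$ is selected at each family $\Gamma_t:=\{S\in\XX\mid |S|>t\}$, $0\le t\le n-1$.

Suppose that $x\in F^R(\Sigma)\setminus F(\Sigma)$. Then $\Sigma\ne\XX$. Let $s$ be the maximum size of a failing coalition; some failing coalition of that size omits $x$. Let $\Sigma^*$ be the intersection of all images of $\Sigma$ under $\Sx$, so that $x\notin F(\Sigma^*)$. A coalition without $x$ belongs to $\Sigma^*$ exactly when its size exceeds $s$. For some $t$ with $0\le t\le s$, a coalition with $x$ belongs to $\Sigma^*$ exactly when its size exceeds $t$.

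Case 1) $F$ satisfies ELIM. Then $x$ is not selected at $\{S\in\XX\mid|S\setminus\{x\}|\ge s\}$. The intersection of this family with $\Sigma^*$ is $\Gamma_s$. Hence $x\notin F(\Gamma_s)$, a contradiction.

Case 2) $F$ satisfies DMON. Start from $\Gamma_t$, and remove the coalitions without $x$ of sizes $t+1,\dots,s$, one at a time and in order of increasing size. Each removal is a deterioration between monotonic rankings with at most two classes, and the process ends at $\Sigma^*$. Hence $x\in F(\Sigma^*)$, again a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The fourth canon changes the outcome of reading social ranking as causal inference. Plurality satisfies the other four canons, but under both of our readings of the fourth, no CSCF satisfies all five on the full domain. On monotonic rankings the five are compatible. There, given neutrality, composition and elimination, the method of residues forces a rule to rely on the method of difference alone. When elimination is replaced by the strong second canon, the only remaining rule selects the individuals of highest Chockler--Halpern responsibility. We have not classified the rules that satisfy RES without COM, or those that are not neutral; Proposition~\ref{prop:indep} shows that both families contain rules other than difference rules.

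\begin{thebibliography}{99}

\bibitem{ADFM}
M.~Aleandri, M.~Dall'Aglio, V.~Fragnelli, and S.~Moretti.
Minimal winning coalitions and orders of criticality.
\emph{Annals of Operations Research}, 318:787--803, 2022.

\bibitem{BVZ}
G.~Biradar, V.~Viswanathan, and Y.~Zick.
Model explanations via the axiomatic causal lens.
arXiv:2109.03890, 2021.

\bibitem{BDW}
C.~Blackorby, D.~Donaldson, and J.~A. Weymark.
Social choice with interpersonal utility comparisons: A diagrammatic introduction.
\emph{International Economic Review}, 25:327--356, 1984.

\bibitem{CH}
H.~Chockler and J.~Y. Halpern.
Responsibility and blame: A structural-model approach.
\emph{Journal of Artificial Intelligence Research}, 22:93--115, 2004.

\bibitem{DNW}
P.~Dubey, A.~Neyman, and R.~J. Weber.
Value theory without efficiency.
\emph{Mathematics of Operations Research}, 6:122--128, 1981.

\bibitem{FM}
F.~Fritz and S.~Moretti.
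Lexicographic social ranking on monotonic coalitional rankings.
arXiv:2608.24596, 2026.

\bibitem{KMRV}
S.~Konieczny, S.~Moretti, A.~Ravier, and P.~Viappiani.
Selecting the most relevant elements from a ranking over sets.
\emph{Lecture Notes in Computer Science}, 13562:172--185, 2022.

\bibitem{Mackie}
J.~L. Mackie.
Causes and conditions.
\emph{American Philosophical Quarterly}, 2:245--264, 1965.

\bibitem{MLS}
J.-E. Mart\'{\i}nez-Legaz and I.~Singer.
The structure of hemispaces in $\mathbb R^n$.
\emph{Linear Algebra and its Applications}, 110:117--179, 1988.

\bibitem{Mill}
J.~S. Mill.
\emph{A System of Logic, Ratiocinative and Inductive}.
Harper \& Brothers, 1882. Cited by book, chapter and section.

\bibitem{MO}
S.~Moretti and M.~\"Ozt\"urk.
Some axiomatic and algorithmic perspectives on the social ranking problem.
\emph{Lecture Notes in Computer Science}, 10576:166--181, 2017.

\bibitem{Agg}
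T.~Suzuki.
Aggregating rankings of coalitions to rank individuals.
arXiv:2611.19021, 2026.

\bibitem{SAM}
T.~Suzuki, M.~Aleandri, and S.~Moretti.
Mill's canons meet social ranking: A characterization of plurality.
arXiv:2505.10187, 2025.

\bibitem{Cons}
T.~Suzuki, M.~Aleandri, and S.~Moretti.
Consistencies in social ranking.
arXiv:2603.17578, 2026.

\bibitem{SH}
T.~Suzuki and M.~Horita.
Revisiting J.~S. Mill's methods: Causal inference and social choice theory.
SSRN 4603153, 2023.

\bibitem{Weber}
R.~J. Weber.
Probabilistic values for games.
In A.~E. Roth, editor, \emph{The Shapley Value}, pages 101--119. Cambridge University Press, 1988.

\bibitem{Wright}
R.~W. Wright.
Causation in tort law.
\emph{California Law Review}, 73:1735--1828, 1985.

\bibitem{Young}
H.~P. Young.
Social choice scoring functions.
\emph{SIAM Journal on Applied Mathematics}, 28:824--838, 1975.

\end{thebibliography}

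\end{document}
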